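# SELF-CONCORDANT BARRIERS WITH POLYNOMIAL INVERSE HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

The barrier $\sum_{i=1}^n(2x_i-1)[\ln x_i-\ln(1-x_i)]$ of Papa Quiroz and Oliveira has the inverse Hessian $X^2(I-X)^2$, a polynomial matrix of degree four. In this paper we ask which bounded convex sets have a self-concordant barrier with polynomial inverse Hessian. We prove that the set is an affine image of the hypercube, and that the barrier is separable, in each of three cases: the set is a polytope, the set is planar, or the degree is at most four. In the last case the barrier is, up to an affine term, a weighted version of the one above. Euclidean balls of dimension at least two and matrix intervals of order at least two have no such barrier of any degree. One case is left open: degree at least five, together with a strictly convex face of dimension at least three that is not an ellipsoid.

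**Keywords:** Interior point methods, self-concordant barrier, inverse Hessian, hypercube.

## 1 Introduction

The search directions of interior point methods [9] are built from the inverse Hessian of a barrier. For the logarithmic barrier of the orthant this matrix is $X^2$, and for the standard barrier of any symmetric cone it is again a quadratic polynomial [6]. The logarithmic barrier of the hypercube loses this property. Papa Quiroz and Oliveira [10] introduced the barrier

$$B(x)=\sum_{i=1}^n b(x_i),\qquad b(z)=(2z-1)[\ln z-\ln(1-z)],$$

whose inverse Hessian $X^2(I-X)^2$ is polynomial once more. This suggests a question: which other bounded convex sets have such a barrier? We show that no other polytope and no other planar set has one, up to affine equivalence. We also show that $B$ is essentially the only example of degree at most four on any bounded convex set.

The closest earlier work that we know concerns cones or exponential families. The variance function of an exponential family is an inverse Hessian. Casalis [4] showed that the homogeneous quadratic ones come from symmetric cones, and polynomial ones in one variable are studied in [3]. Wei [11, Section 11] relates polynomial inverse Hessians of hyperbolic barriers to Jordan algebras. Here we assume neither homogeneity nor an underlying measure. Reading the boundary from the determinant of a polynomial inverse metric is an idea used by Bakry, Orevkov and Zani [2]. Leading forms are a standard tool for polynomial Hessian problems, see Dillen [5]. A rigidity theorem of similar flavor, for polynomial barycentric coordinates, is due to Winter and Baumbach [12].

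The paper is organized as follows. In Section 2 we state the results. In Section 3 we relate the inverse Hessian to the faces of the set. Section 4 treats polytopes. Section 5 reduces the general problem to strictly convex sets, and Section 6 excludes planar ovals and balls. In Section 7 we show that the finiteness of the barrier parameter cannot be dropped.

### 1.1 Notation

1. $Q\subset\mathbb R^n$ is open and convex, $K$ is its closure, and $\mathbb B$ is the closed unit ball.
2. For a barrier $F$ we write $H=\nabla^2F$, $V=H^{-1}$ and $D=\det V$.
3. $E(x)=V(x)^{1/2}\mathbb B$ and $M(x)=(K-x)\cap(x-K)$.
4. The *face of* $z\in K$ is the face having $z$ in its relative interior. The set $K$ counts as a face.
5. $X=\mathrm{diag}(x_1,\dots,x_n)$, and $\deg V$ is the largest degree of an entry of $V$.

### 1.2 Basic aspects of barriers and weights

A convex function $F\in C^3(Q)$ that tends to infinity at the boundary is a *$\nu$-self-concordant barrier* if, for all $x\in Q$ and all $h$,

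$$|\nabla^3F[h,h,h]|\le 2(h^THh)^{3/2},\tag{1.1}$$

$$(\nabla F\cdot h)^2\le\nu\,h^THh.\tag{1.2}$$

For bounded $Q$ we use three facts from [8, Theorems 4.1.3, 4.1.5 and 4.2.5]. The matrix $H$ is positive definite. If $h^THh\le1$, then $x+h\in K$. If $x+h\in K$ and $\nabla F\cdot h\ge0$, then $h^THh\le(\nu+2\sqrt\nu)^2$. Hence

$$E(x)\subset M(x)\subset(\nu+2\sqrt\nu)E(x),\qquad x\in Q.\tag{1.3}$$

Suppose that real weights are assigned to the variables. The weight $\mathrm{wt}\,f$ of a polynomial is the largest weight of its monomials, and $\mathrm{wt}(f/g)=\mathrm{wt}\,f-\mathrm{wt}\,g$. Given a bound $\mathrm{wt}\,f\le a$, the *leading part* $\bar f$ is zero if the bound is strict. Otherwise it is the quotient of the top-weight parts of the numerator and the denominator. With the corresponding bounds, taking leading parts commutes with sums, products and derivatives.

**Lemma 1.1** *Let $P\ne0$ be a complex polynomial in one variable. If $1/P$ has a rational primitive, then $P$ has at most one distinct root.*

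**Proof.** Suppose that $P$ has degree $N$ and $r\ge2$ distinct roots. The primitive has $N-r$ poles, counted with multiplicity. It takes its value at infinity with multiplicity $N-1>N-r$, which is impossible. ■

## 2 Definition of the problem and main results

We study barriers under the following assumptions.

**Assumptions:**

1. $Q$ is nonempty and bounded.
2. $F$ is a $\nu$-self-concordant barrier on $Q$ for some $\nu<\infty$.
3. The entries of $V=(\nabla^2F)^{-1}$ are polynomials.

**Theorem 2.1** *Under assumptions 1–3, one of the following holds.*

*(a) In suitable affine coordinates, $K=[0,1]^n$ and $V=\mathrm{diag}(q_1(x_1),\dots,q_n(x_n))$. Each polynomial $q_i$ has zeros of order exactly two at $0$ and $1$, and satisfies $q_i>0$ and $(q_i')^2\le4q_i$ on $(0,1)$.*

*(b) $K$ has a strictly convex face of dimension at least three. Within its affine hull, the boundary of this face lies on an irreducible hypersurface of degree $\delta$, where $3\le\delta\le\deg V-2$. This hypersurface has no singular or parabolic points in complex affine space.*

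*In particular, (a) holds if $K$ is a polytope, if $n\le2$, or if $\deg V\le4$.*

Here a smooth point of $\{p=0\}$ is *parabolic* if $\nabla^2p$ is degenerate on the tangent space. The proof is completed in Section 6.

Every matrix in (a) does occur. Indeed, if $f''=1/q_i$, then $f$ tends to infinity at both endpoints, $|f'''|/(f'')^{3/2}=|q_i'|/\sqrt{q_i}\le2$, and $(f')^2q_i$ is bounded.

Let $\nu_0=\max (b')^2/b''$. It was computed in [10] to be about $(1.19968)^2$.

**Corollary 2.1** *If assumptions 1–3 hold and $\deg V\le4$, then in suitable affine coordinates $K=[0,1]^n$ and*

$$F(x)=\sum_{i=1}^n w_i\,b(x_i)+c^Tx+c_0,\qquad w_i\ge1.$$

*Moreover $\nu\ge\nu_0n$, and equality is possible only for $F=B+c_0$.*

**Proof.** In (a) we must have $q_i=z^2(1-z)^2/w_i$, and $(q_i')^2\le4q_i$ means $w_i\ge1$. The least parameter of $F$ is $\sum_i\sup(w_ib'+c_i)^2/(w_ib'')$. Since $b'(1-z)=-b'(z)$, the $i$-th term is at least $w_i\nu_0$, and it is larger if $c_i\ne0$. ■

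**Corollary 2.2** *Simplices and Euclidean balls of dimension at least two have no self-concordant barrier with polynomial inverse Hessian. Neither does the set $\{Y:0\preceq Y\preceq I\}$ of symmetric matrices of order at least two.*

**Proof.** None of these sets satisfies (a), and simplices and balls do not satisfy (b). The faces of a matrix interval are affine copies of matrix intervals. Those of order at least two have segments in their relative boundary, so (b) fails again. ■

## 3 Geometric properties: faces and boundary factors

In this section we isolate the properties of $V$ that pass to faces.

**Definition 3.1** *Let $K$ be compact and convex, with nonempty interior. A real symmetric polynomial matrix $V$ is admissible for $K$ if*

$$\sum_lV_{il}\,\partial_lV_{jk}\quad\text{is symmetric in }i,j,k,\tag{3.1}$$

*if $V\succeq0$ on $K$, and if there is a constant $C_0$ such that*

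$$E(x)\subset M(x)\subset C_0E(x),\qquad x\in K.\tag{3.2}$$

Condition (3.1) says that the columns of $V$ are commuting vector fields. Since $\partial_kH=-H(\partial_kV)H$, it also says that $H=V^{-1}$ is locally a Hessian wherever $D\ne0$. By (3.2), $D$ is comparable to $(\mathrm{vol}\,M(x))^2$ on $K$. Thus the interior of $K$ is a connected component of $\{D\neq0\}$.

**Lemma 3.1** *Under assumptions 1–3, $V$ is admissible. For any admissible $V$, the range of $V(z)$ is the direction space of the face of $z$. The restriction $V_G$ of $V$ to the affine hull of a face $G$ is admissible for $G$.*

**Proof.** In the interior, (3.2) is (1.3). For $z\in\partial K$ take $x_t=(1-t)z+tx_0$ with $x_0\in Q$. Then $x_t\pm E(x_t)\subset K$ and $(1-t)M(z)\subset M(x_t)\subset C_0E(x_t)$. Letting $t\to0$ gives (3.2).

The span of $M(z)$ is the direction space of the face of $z$, which gives the second claim. So, in coordinates adapted to $G$, only one diagonal block of $V$ is nonzero on $G$. This block satisfies (3.1). It satisfies (3.2) because, for $z\in G$, the set $M(z)$ is the same for $G$ and for $K$. ■

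Let $V$ be admissible and let $p$ be a real irreducible factor of $D$. A point $z\in\partial K$ is a *regular point of $p$* if $p(z)=0$, $\nabla p(z)\ne0$, and no other irreducible factor of $D$ vanishes at $z$. If such a point exists, we call $p$ a *boundary factor*.

Regular points are dense in $\partial K$, because the remaining points lie in an algebraic set of dimension at most $n-2$. Near a regular point, $\partial K$ coincides with $\{p=0\}$. Consequently $p$ is irreducible over $\mathbb C$, and this piece of boundary is Zariski dense in

$$S=\{x\in\mathbb C^n:p(x)=0\}.$$

The *rank* of $p$ is the generic rank of $V$ on $S$. By Lemma 3.1, a boundary factor of rank $n-1$ is affine and defines a facet.

**Lemma 3.2** *Let $p$ be a boundary factor of rank $k$. Then $p^2$ divides $\nabla p^TV\nabla p$, and*

$$D=p^{\,n-k+1}D_1,\qquad p\nmid D_1.$$

*If $z$ is a regular point of $p$ whose face $G$ has dimension $k$, then*

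$$|D_1(z)|\ge c\det V_G(z).\tag{3.3}$$

*Here $c>0$ depends only on $n$, on $C_0$, and on upper bounds for $|\nabla p(z)|$ and for the curvatures of $\{p=0\}$ at $z$. An empty determinant is $1$.*

**Proof.** Let $v$ be the inner unit normal at such a point $z$, and put $x_t=z+tv$. The ellipsoid $x_t+E(x_t)$ lies on one side of the tangent hyperplane, so $v^TV(x_t)v\le t^2$. As $\nabla p(x_t)=\nabla p(z)+O(t)$, the first claim follows.

Complete $v$ to an orthonormal basis with $h_1,\dots,h_k$ in the range of $V(z)$ and $w_1,\dots,w_{n-k-1}$ in its kernel. Hadamard's inequality gives $D(x_t)=O(t^{n-k+1})$.

Conversely, for small $t$ the symmetric convex set $M(x_t)$ contains

$$tv,\qquad c_1\sqrt t\,w_i,\qquad V(x_t)^{1/2}h_j,$$

where $c_1>0$ depends only on the curvature bound. The last vectors tend to $V(z)^{1/2}h_j$. Taking the determinant of these $n$ vectors, we obtain

$$\liminf_{t\to0^+}\frac{D(x_t)}{t^{n-k+1}}\ge c_2\det V_G(z)>0.$$

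This proves the remaining claims. ■

## 4 Polytopes

In this section we prove that (a) holds when $K$ is a polytope. The first lemma uses (1.2) beyond its consequence (1.3).

**Lemma 4.1** *Under assumptions 1–3, let $K$ be a polytope. Exactly $n$ facets meet at each vertex. If their equations are taken as coordinates, there are constants $\kappa_i\ne0$ such that*

$$V_{ii}\equiv\kappa_ix_i^2\pmod{x_i^3},\qquad V_{ij}\equiv0\pmod{x_i^2x_j^2}\quad(i\ne j).\tag{4.1}$$

**Proof.** Consider a facet $y=0$, in coordinates $(x_1,\dots,x_{n-1},y)$, and put $Y=\mathrm{diag}(1,\dots,1,y)$. By Lemmas 3.1 and 3.2, $V=YTY$, where $T$ is polynomial and is invertible at regular points of the facet. Near such a point, $H_{ii}$ is bounded for $i<n$, and

$$H_{in}=\beta_i/y,\qquad H_{nn}=\gamma/y^2,$$

where $\beta_i$ and $\gamma$ are entries of $T^{-1}$. By (1.2), $\partial_iF$ is bounded. Its $y$-derivative is $\beta_i/y$, so $\beta_i=0$ on the facet. Then $\partial_i\gamma=y^2\partial_y(\beta_i/y)$ also vanishes there. So, on the facet, $T$ is block diagonal and $T_{nn}$ is a nonzero constant.

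Thus every facet equation $\ell_i$ satisfies $V\nabla\ell_i=\ell_i^2Z_i$, with $Z_i$ polynomial and $Z_i\cdot\nabla\ell_i\equiv\kappa_i\ne0\pmod{\ell_i}$. The symmetry of $V$ gives

$$\ell_i^2\,Z_i\cdot\nabla\ell_j=\ell_j^2\,Z_j\cdot\nabla\ell_i.$$

Hence $\ell_j^2$ divides $Z_i\cdot\nabla\ell_j$ for $i\ne j$. At a vertex, the facets through it therefore satisfy $Z_i\cdot\nabla\ell_j=\kappa_i\delta_{ij}$. Their normals are independent, and (4.1) follows. ■

The next lemma concerns the Burgers equation. Here $x$ is a scalar, $y=(y_1,\dots,y_m)$ and $\partial_j=\partial/\partial y_j$.

**Lemma 4.2** *Let $\lambda_1,\dots,\lambda_m$ be rational functions of $(x,y)$ such that each $\lambda_i/y_i^2$ is regular at $(1,0)$. If $\partial_x\lambda+\sum_j\lambda_j\partial_j\lambda=0$, then $\lambda=0$.*

**Proof.** Put $\Phi_t(y)=y+t\lambda(1,y)$. Since $\lambda$ is constant along characteristics, $\lambda(1+t,\Phi_t(y))=\lambda(1,y)$. This holds for small $(t,y)$, and hence as a rational identity. For all but finitely many $t$, $\lambda$ is regular at $(1+t,0)$. For these $t$, the map $\Phi_t$ has the rational inverse $z\mapsto z-t\lambda(1+t,z)$.

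Suppose that the functions $g_i=\lambda_i(1,y)/y_i$ are not all zero. Choose positive, rationally independent numbers $r_1,\dots,r_m$. Among the monomials in the Taylor series of the $g_i$, let $y^a$ minimize $r\cdot a$. Let $c_i$ be its coefficient in $g_i$. Since $y_i$ divides $g_i$, we have $a_i\ge1$ whenever $c_i\ne0$.

Conjugate $\Phi_t$ by the scaling $y_i\mapsto\epsilon^{r_i}y_i$, with $t=\epsilon^{-r\cdot a}$. As $\epsilon\to0$, the resulting birational maps converge locally uniformly on $\mathbb C^m$ to the map

$$\Psi_i(y)=y_i(1+c_iy^a).$$

The preimages under $\Psi$ of a generic $z$ correspond to the roots $s=y^a$ of $s\prod_i(1+c_is)^{a_i}=z^a$. This equation has degree at least two, so some regular value of $\Psi$ has two preimages. By the inverse function theorem, the approximating maps take every value in some open set at least twice. This contradicts birationality.

Hence $\lambda(1,\cdot)=0$, and the identity above gives $\lambda=0$. ■

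**Proposition 4.1** *Let a symmetric polynomial matrix $V$ satisfy (3.1) and (4.1). If $d=\deg V_{11}(x_1,0,\dots,0)\ge3$, then $V_{1j}=0$ for all $j\ne1$.*

**Proof.** Write $x$ for the first variable and $y$ for the others, and index the $\kappa_i$ accordingly. Put

$$V=\begin{pmatrix}A&U^T\\U&C\end{pmatrix},\qquad \lambda=\frac UA,\qquad\Gamma=C-\frac{UU^T}{A},$$

$$\mathcal D=\partial_x+\sum_j\lambda_j\partial_j,\qquad\Gamma_i=\sum_j\Gamma_{ij}\partial_j.$$

The columns of $V$ are the vector fields $A\mathcal D$ and $\lambda_iA\mathcal D+\Gamma_i$. Their bracket is

$$\big(A^2\mathcal D\lambda_i-\Gamma_iA\big)\mathcal D+A[\mathcal D,\Gamma_i]=0.$$

The field $[\mathcal D,\Gamma_i]$ has no $\partial_x$ component. Therefore

$$\mathcal D\lambda_i=-\Gamma_i(1/A),\qquad \mathcal D\Gamma_{ij}=\Gamma_i\lambda_j.\tag{4.2}$$

Give $x$ the weight $1$ and each $y_i$ the weight $-\sigma$, where $\sigma\ge0$ is the least number such that

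$$\mathrm{wt}\,A\le d,\qquad \mathrm{wt}\,U_i\le d-1-\sigma,\qquad \mathrm{wt}(A\Gamma_{ij})\le d-2\sigma.\tag{4.3}$$

This number exists and is rational, because (4.1) gives

$$U=O(|y|^2),\qquad A\Gamma=A(x,0)\,\mathrm{diag}(\kappa_iy_i^2)+O(|y|^3).$$

Note that $\bar A(x,0)=c\,x^d$ with $c\ne0$. By (4.2),

$$\mathrm{wt}\,\mathcal D\lambda_i\le-d-\sigma<-2-\sigma.\tag{4.4}$$

So $\bar U/\bar A$ satisfies the hypotheses of Lemma 4.2, and $\bar U=0$. Thus $\mathrm{wt}\,\lambda_i<-1-\sigma$, and $\mathcal D$ acts on leading parts as $\partial_x$.

*Suppose that $\sigma>0$.* The second equation in (4.2) gives $\partial_x\bar\Gamma=0$. So $\bar\Gamma$ depends only on $y$ and is homogeneous of degree two. Its Taylor expansion then shows that $\bar\Gamma=\mathrm{diag}(\kappa_iy_i^2)$.

If $\bar A$ were equal to $cx^d$, we could now decrease $\sigma$ in (4.3). So $\bar A$ has other monomials, and they have $x$-degree greater than $d$. For generic $y$, the polynomial $\bar A(\cdot,y)$ therefore has at least two distinct roots.

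Put $f=1/\bar A$. We claim that each $\partial_if$ has a rational primitive in $x$. The function $\mu=\lambda_i$ satisfies

$$\mathrm{wt}\,\mu<-1-\sigma,\qquad \mathrm{wt}\,\mathcal D\mu\le-d-\sigma,\qquad\overline{\mathcal D\mu}=-\kappa_iy_i^2\,\partial_if.\tag{4.5}$$

Let $\mu$ be any rational function satisfying (4.5), with $w=\mathrm{wt}\,\mu>1-d-\sigma$. Its part of weight $w$ is annihilated by $\partial_x$, so it is a rational function $\psi(y)$. Replace $\mu$ by $\mu-\psi(y-x\lambda)$. This lowers the weight of $\mu$. It preserves (4.5), because

$$\mathcal D\big(\psi(y-x\lambda)\big)=-x\sum_j(\partial_j\psi)(y-x\lambda)\,\mathcal D\lambda_j$$

has weight at most $1+w-d<-d-\sigma$.

The possible weights form a discrete set, so after finitely many steps $\mathrm{wt}\,\mu\le1-d-\sigma$. Then $\partial_x\bar\mu=-\kappa_iy_i^2\partial_if$, which proves the claim. Euler's identity

$$(1-d)f=\partial_x(xf)-\sigma\sum_iy_i\partial_if$$

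shows that $f$ itself has a rational primitive in $x$. This contradicts Lemma 1.1.

*Hence $\sigma=0$.* The weight is now the degree in $x$, and all $\lambda_j$ have degree at most $-2$. If $\lambda_i\ne0$, it follows that $\mathcal D\lambda_i$ has degree exactly $\deg_x\lambda_i-1$. By (4.4), $\deg_x\lambda_i\le1-d$, so $\deg_xU_i\le1$. But $x^2$ divides $U_i$. Thus $U=0$. ■

**Theorem 4.1** *Under assumptions 1–3, if $K$ is a polytope, then (a) holds.*

**Proof.** Use the coordinates of Lemma 4.1. Each coordinate axis contains a bounded edge. By Lemma 3.1, the restriction of $V_{ii}$ to the $i$-th edge is comparable to the squared distance to its endpoints. So it has two double zeros, and its degree is at least four.

Proposition 4.1, applied to each coordinate, shows that $V$ is diagonal. Then (3.1) gives $V_{ii}\partial_iV_{jj}=0$ for $i\ne j$, so $V_{jj}=q_j(x_j)$. As $Q$ is a component of $\{D\ne0\}$, it is a box. Finally, $(q_j')^2\le4q_j$ is (1.1). ■

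## 5 Curved boundaries

In this section we show that a minimal non-polytopal face must be strictly convex. We take $n\ge2$.

**Proposition 5.1** *Let $V$ be admissible for $K$, and let all proper faces of $K$ be polytopes. Then every boundary factor has rank $0$ or $n-1$.*

**Proof.** Suppose that $p$ has rank $k$, with $1\le k\le n-2$. Consider the $k$-dimensional faces $G$ of regular points of $p$. They cover an open piece of $\partial K$, so there are uncountably many. On the affine hull of each, $p$ vanishes identically and $D_1$ does not.

Each $G$ is the convex hull of its finitely many facets $G'$. We get a contradiction by showing that only countably many $G'$ can occur. Let $z$ be in the relative interior of $G'$.

*Case 1: $\nabla p(z)\ne0$.* On $G$ near $z$, $\det V_G$ is comparable to the squared distance to $G'$. Regular points of $p$ are dense there, and (3.3) holds with a uniform constant. Hence $D_1$ vanishes at $z$ to order at most two.

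The boundary of $K$ near $z$ is not contained in $\{p=0\}$. Otherwise the two would coincide near $z$, and $K$ would contain a neighborhood of $z$ in the affine hull of $G$. So $z$ is a limit of regular points of another boundary factor $p'$, of some rank $k'$. Since $(p')^{n-k'+1}$ divides $D_1$, we have $k'=n-1$.

Thus $G'$ is a face of a facet of $K$. There are finitely many facets, and they are polytopes. So finitely many $G'$ arise in this case.

*Case 2: $\nabla p(z)=0$.* Now $D$ vanishes at $z$ to order at least $2(n-k+1)$. We claim that the closed tangent cone of $K$ at $z$ contains no line orthogonal to $G'$.

Suppose that it contains such a line, with unit direction $w$. Fix $v$ and $r>0$ with $z+v+r\mathbb B\subset K$. For any $R$, the vectors $v\pm Rw$ are interior to the tangent cone. So, for small $t$, the set $M(z+tv)$ contains $Rtw$, as well as $(1-t)M(z)$ and $rt\mathbb B$. Its volume is then at least $cR\,t^{n-k+1}$, with $c>0$ independent of $R$. Hence $D(z+tv)/t^{2(n-k+1)}\to\infty$, a contradiction.

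By the claim, the normal cone at $z$ has dimension $n-\dim G'$. The set of points whose nearest point in $K$ lies in the relative interior of $G'$ therefore has nonempty interior. These sets are disjoint for different faces, so countably many $G'$ arise in this case. ■

If $p$ is a boundary factor of rank $0$, then $p$ divides $V$. Lemma 3.2 and the Cauchy–Schwarz inequality give $|V\nabla p|^2=O(|p|^3)$ in $K$ near a regular point. Hence there are polynomial $W$, $Z$ and $D_1$ with

$$V=pW,\qquad V\nabla p=p^2Z,\qquad D=p^{n+1}D_1,\qquad p\nmid D_1.\tag{5.1}$$

We state the next lemma over $\mathbb C$, since it will also be applied to leading parts.

**Lemma 5.1** *Let a complex symmetric polynomial matrix $V$ and an irreducible $p$ satisfy (3.1) and (5.1). There is an affine function $L$ such that, at every point of $S$,*

$$L\,(Z\cdot\nabla p)=1,\qquad -L\,W\,\nabla^2p\;h=h\quad\text{for all tangent vectors }h.\tag{5.2}$$

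*In particular, $S$ has no singular or parabolic points, and $L$ and $D_1$ have no zeros on $S$.*

**Proof.** Put $\zeta=Z\cdot\nabla p$. At a smooth point of $S$, say with $\partial_np\ne0$, the matrix of $V$ in the coframe $(dx_1,\dots,dx_{n-1},dp)$ has the form

$$\begin{pmatrix}pW'&p^2Z'\\p^2Z'^T&p^2\zeta\end{pmatrix}.$$

So $(\partial_np)^2D_1=\zeta\det W'$ on $S$. At a generic point, the range of $W$ is therefore the tangent space, and

$$H=\frac{\nabla p\,\nabla p^T}{\zeta p^2}+O(1/p).\tag{5.3}$$

The rational forms $\omega_i=\sum_jH_{ij}dx_j$ and $\omega_0=\sum_ix_i\omega_i$ are closed. Their residues $\rho_i$ and $\rho_0$ along $S$ are therefore constants. On a transversal line $z+tv$ through a generic $z\in S$, the form $\omega_0-\sum_iz_i\omega_i$ equals $t\,v^THv\,dt$. By (5.3), its residue is $1/\zeta(z)$.

The first identity follows, with $L=\rho_0-\sum_i\rho_ix_i$. Being polynomial, it holds on all of $S$, so $S$ is smooth.

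Next, contract (3.1) with $\nabla p$:

$$\sum_lV_{il}\partial_l(p^2Z_j)-(V\,\nabla^2p\,V)_{ij}=p^2Z\cdot\nabla(pW_{ij}).$$

The first sum is divisible by $p^3$. Hence $-W\,\nabla^2p\,W=\zeta W$ on $S$. This gives the second identity at generic points, and everywhere by continuity.

Since $W\nabla p=0$ on $S$, that identity shows that $\nabla^2p$ is nondegenerate on tangent spaces. It also shows that $\ker W$ is spanned by $\nabla p$. So $\det W'\ne0$ and $D_1\ne0$ on $S$. ■

**Proposition 5.2** *Let $V$ be admissible for $K$, with a boundary factor $p$ of rank $0$. Then $\partial K\subset S$, the set $K$ is strictly convex, and $2\le\deg p\le\deg V-2$.*

**Proof.** The connected set $\partial K$ is covered by the disjoint closed sets $\{p=0\}$ and $\{D_1=0\}$. So it lies in $S$. It is smooth and has no parabolic points, which gives strict convexity.

By (5.2), $Z$ is nowhere tangent to $\partial K$, so it is not constant. Comparing degrees in $V\nabla p=p^2Z$ gives $2\deg p+1\le\deg V+\deg p-1$. ■

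In this situation $L$ has real coefficients, since it is real on $\partial K$.

## 6 Strictly convex sets

In this section we exclude boundary factors of rank $0$ when $n=2$ and when $\deg p=2$. Then we prove Theorem 2.1.

### 6.1 The plane

**Proposition 6.1** *If $n=2$, an admissible matrix has no boundary factor of rank $0$.*

**Proof.** Suppose that $p$ is such a factor, and let $\tilde S$ be the compact Riemann surface of $S$. The tangent direction defines a map $\tilde S\to\mathbb P^1$, of some degree $N$. Let $\Lambda$ be the degree of $L$ on $\tilde S$, with $\Lambda=0$ if $L$ is constant. By Lemma 5.1, all ramification points of the direction map, and all zeros and poles of $L$, lie at infinity.

We will prove that the ramification index $\varrho$ at each point at infinity satisfies

$$\varrho-1\le|\mathrm{ord}\,L|.\tag{6.1}$$

The Riemann–Hurwitz formula then gives $2N-2\le2\Lambda$.

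On the other hand, $N\ge\Lambda+2$. Indeed, each real direction is tangent to $\partial K$ at two points. If $L$ is not constant, the direction of its level lines is also attained at each zero of $L$. Its multiplicity there exceeds the order of that zero, because a complementary affine coordinate has a pole. So (6.1) yields a contradiction.

*Step 1: coordinates.* After a complex affine change of variables, the branch at a given point at infinity is

$$y=\phi(x)=x^s+\text{lower terms},\qquad s<1,\quad s\ne0.$$

Here $\phi$ is a Laurent series in $x^{-1/e}$, with $e$ minimal, and $\varrho=e(1-s)$.

Put $u=y-\phi(x)$. Let $A,U,C$ be the entries of $V$ in the coframe $(dx,du)$. They are polynomials in $u$ whose coefficients are such series, and weights apply to them in the same way as before. By (5.1) and (5.2), with $L$ evaluated on the branch,

$$A=\frac{u}{L\phi''}+O(u^2),\qquad U=O(u^2),\qquad C=\frac{u^2}{L}+O(u^3).\tag{6.2}$$

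Write $H=\alpha\,dx^2+2\beta\,dx\,du+\gamma\,du^2$. For a local potential $F(x,u)$ we have $\alpha=F_{xx}-\phi''F_u$, $\beta=F_{xu}$ and $\gamma=F_{uu}$. Hence

$$\beta_u=\gamma_x,\qquad\alpha_u+\phi''\gamma=\beta_x.\tag{6.3}$$

Give $x$ the weight $1$, and let $l$ be the weight of $L$ on the branch. Give $u$ the largest weight $\tau\le s$ for which

$$\mathrm{wt}\,A\le\tau+2-s-l,\qquad\mathrm{wt}\,U\le\tfrac12(3\tau+2-s)-l,\qquad\mathrm{wt}\,C\le2\tau-l.$$

By (6.2), $\tau$ exists, and $\bar A\bar C-\bar U^2$ vanishes to order exactly three at $u=0$. So the weights of $\alpha,\beta,\gamma$ are bounded by the negatives of these three bounds, and their leading parts form the inverse matrix.

*Step 2: $\tau=s$.* Suppose that $\tau<s$. In both equations (6.3), the weight bound on the right is smaller by $(s-\tau)/2$ than the one on the left. Taking leading parts and setting $x=1$, we get

$$\bar\beta'=0,\qquad\bar\alpha'=s(1-s)\bar\gamma.$$

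The function $\bar\alpha\bar\gamma-\bar\beta^2$ is the reciprocal of a nonconstant polynomial, so it tends to zero at infinity. If $\bar\beta\ne0$, then $\bar\alpha^2$ would be asymptotic to a nonzero multiple of $u$. This is impossible for the square of a rational function.

Thus $\bar U=0$, $\bar\alpha=1/\bar A$ and $\bar\gamma=1/\bar C$. By Lemma 1.1, $\bar C$ is a constant multiple of $u^2$. Integrating, we find that the polynomial $\bar A$ is a constant multiple of $u$. So $\tau$ can be increased, a contradiction.

*Step 3: the limit curve.* The weight is now the one with $\mathrm{wt}\,x=1$ and $\mathrm{wt}\,y=s$, and the leading part of $u$ is $y-x^s$. In the coordinates $(x,y)$, the entries $V_{11},V_{12},V_{22}$ have weights at most $2-l$, $1+s-l$ and $2s-l$. Their leading parts form a polynomial matrix $\bar V$ satisfying (3.1).

Write $|s|=j/k$ in lowest terms. By (6.2), $\bar V$ satisfies (5.1) with the irreducible polynomial $y^k-x^j$ if $s>0$, and with $x^jy^k-1$ if $s<0$.

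Exactly $e/k$ conjugates of $\phi$ begin with $x^s$. As $p^3$ divides $D$, $(y-x^s)^{3e/k}$ divides $\det\bar V$. Hence $e=k$.

If $s>0$, Lemma 5.1 shows that the curve $y^k=x^j$ is smooth and has no flex at the origin. Since $j<k$, this forces $(j,k)=(1,2)$. Then $\varrho=1$, and (6.1) holds.

*Step 4: the case $s<0$.* Here $\varrho=j+k$ and $l\in\{0,1,s\}$. Inequality (6.1) holds if $l=1$ and $j=1$, or if $l=s$ and $k=1$. We show that no other case occurs.

Exchange $(x,j)$ with $(y,k)$ in $\bar V$ when $l=s$. Then the tensor $\bar H=\bar V^{-1}$ is homogeneous with the weight of $x^\varepsilon$, where $\varepsilon\in\{0,1\}$. We must exclude

$$\varepsilon=0,\qquad\text{or}\qquad\varepsilon=1\text{ and }j\ge2.\tag{6.4}$$

For a local potential $\bar F$ of $\bar H$, the function $kx\bar F_x-jy\bar F_y-\varepsilon k\bar F$ is affine. Adding an affine function to $\bar F$ reduces it to a multiple of $x^\varepsilon$. Thus

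$$\bar F=x^\varepsilon\big(f(m)+c\ln x\big),\qquad m=x^jy^k.$$

Let a dot denote $m\,d/dm$, and put $g=\dot f$. The matrix $T=x^{-\varepsilon}\mathrm{diag}(x,y)\,\bar H\,\mathrm{diag}(x,y)$ is rational in $m$, with entries

$$T_{11}=j^2\dot g+(2\varepsilon-1)(jg+c),\qquad T_{12}=jk\dot g+\varepsilon kg,\qquad T_{22}=k^2\dot g-kg.$$

So $g$ is rational, and $\det T=-k\Delta$, where

$$\Delta=\begin{cases}\dot g\,\big(j(j+k)g+kc\big)-g(jg+c),&\varepsilon=0,\\[2pt] \dot g\,\big(j(j+k)g-kc\big)+g\big((j+k)g+c\big),&\varepsilon=1.\end{cases}$$

Since $\bar V$ is polynomial, the diagonal entries of $T^{-1}$ are polynomials in $m$. So is the off-diagonal entry, except that it may have a simple pole at $0$ when $\varepsilon=0$ and $j=k=1$. Hence $1/\Delta$ is a Laurent polynomial with a pole of order at most two at $0$. It has a triple zero at $m=1$. It follows that $\Delta$ has no zeros in $\mathbb C\setminus\{0\}$ and that $\Delta(\infty)=0$.

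We count the poles of $\Delta$. Suppose that $g$ behaves like a nonzero integer power $m^a$ at $0$ or $\infty$. The terms of $\Delta$ that do not contain $c$ are then asymptotic to $g^2$ times

$$j\big(a(j+k)-1\big)\quad(\varepsilon=0),\qquad(j+k)(aj+1)\quad(\varepsilon=1).\tag{6.5}$$

These numbers are nonzero under (6.4). So $g(\infty)$ is finite, and a pole of $g$ of order $r$ at $0$ gives a pole of $\Delta$ of order $2r$. Any other pole of order $r$ gives one of order $2r+1$, and $m=1$ is such a pole. If $g$ has degree $d$, then $\Delta$ has at least $2d+1$ poles.

Now we count the zeros. Let $g-g(\infty)$ vanish to order $\mu\le d$ at infinity. If $c=0$, then $g(\infty)=0$, and by (6.5) $\Delta$ vanishes there to order $2\mu$. If $c\ne0$, the equation $\Delta(\infty)=0$ allows two values of $g(\infty)$ for each $\varepsilon$. The corresponding limits of $\Delta/(g-g(\infty))$ are

$$-c(\mu k+1),\quad c(\mu j+1)\qquad\text{and}\qquad c(\mu k+1),\quad c\big(\mu(j+k)-1\big).$$

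They are nonzero, so the order is $\mu$. In all cases it is at most $2\mu$.

Finally, suppose that $\Delta(0)=0$. Then the off-diagonal entry of $T^{-1}$ has a pole, so this zero is double and $T(0)=0$. This gives $g(0)=0$ and $c=0$. Hence $g(\infty)=g(0)$ and $\mu\le d-1$.

So $\Delta$ has at most $2d$ zeros and at least $2d+1$ poles. This contradiction excludes (6.4) and proves (6.1). ■

### 6.2 The ball

**Proposition 6.2** *If $n\ge3$, a boundary factor of rank $0$ of an admissible matrix does not have degree two.*

**Proof.** Otherwise $K$ is an ellipsoid, and we may take $p=1-|x|^2$. A nonconstant real affine function vanishes somewhere on the complex sphere, so $L$ is constant. After scaling $V$, we have $L=1$.

By the proof of Lemma 5.1, the rows of $H-\nabla^2(-\ln p)$ are closed forms with at most a simple pole, and with zero residue, along $S$. So they have no pole there. Thus $H=\nabla^2F$, where $F+\ln p$ is analytic near $K$.

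The derivatives of $F+\ln p$ of order at least two are polynomials divided by powers of $D_1$. By the Nullstellensatz, $1/D_1$ agrees with a polynomial on $S$. So these derivatives restrict to polynomials on the unit sphere. A function on the sphere with polynomial gradient is itself polynomial, as one sees by expanding its Laplacian in spherical harmonics. The same therefore holds for the derivatives of order one and zero.

In polar coordinates $x=r\omega$, with $u=1-r$, we obtain

$$F=-\ln u+\sum_{j\ge0}u^jg_j(\omega),$$

where $g_j$ is a finite sum of spherical harmonics. Let $e_j$ be its degree, with $e_j=0$ for constants. Subtracting an affine function, we assume that $g_0=0$ or $e_0\ge2$.

Restrict to the circle $\omega=(\cos\vartheta,\sin\vartheta,0,\dots,0)$ and put $t=e^{i\vartheta}$. A nonzero homogeneous harmonic polynomial is not divisible by $|x|^2$, so it does not vanish on the whole complex null cone. After a generic rotation, every nonzero $g_j$ is therefore a Laurent polynomial in $t$ of degree exactly $e_j$.

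Use the orthonormal frame formed by $\omega$, $d\omega/d\vartheta$ and the last $n-2$ coordinate vectors. Let $\nabla_a$ and $\nabla_{ab}$, for $a,b\ge2$, denote covariant derivatives on the sphere. Then

$$H_{11}=F_{uu},\qquad H_{1a}=\partial_r(r^{-1}\nabla_aF),\qquad H_{ab}=r^{-2}\nabla_{ab}F-r^{-1}F_u\delta_{ab}.\tag{6.6}$$

On the circle, $\nabla_ag_j$ has degree at most $e_j$ in $t$. The formula $\nabla_{ab}g=\partial_{ab}g-\delta_{ab}\,x\cdot\nabla g$ gives

$$(\nabla_{ab}g_j)=-g_j\,\mathrm{diag}(e_j^2,e_j,\dots,e_j)+\text{terms of degree less than }e_j.\tag{6.7}$$

Put $J=\mathrm{diag}(u,\sqrt u,\dots,\sqrt u)$ and $\tilde H=JHJ=I+O(\sqrt u)$. Its inverse $\tilde V$ is a polynomial in $\sqrt u$ and $t^{\pm1}$. Give $t$ the weight $1$ and $u$ the weight $-\sigma$, where $\sigma\ge0$ is least such that all terms of $\tilde V$ have weight at most zero. All terms of $\tilde H=\sum_{i\ge0}(I-\tilde V)^i$ then have weight at most zero. The weight-zero parts of $\tilde H$ and $\tilde V$ are inverse to each other.

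The coefficient of $u$ in $\tilde H_{22}-\tilde H_{33}$ is $(\nabla_{22}-\nabla_{33})g_0$. By (6.7), $e_0\le\sigma$. Up to an additive constant, the coefficient of $u^{j+1}$ in $r^2\tilde H_{33}$ is

$$\nabla_{33}g_j+jg_j-(j+1)g_{j+1}.$$

By induction, $e_j\le\sigma j$ for $j\ge1$.

Suppose that $\sigma>0$. By (6.6) and (6.7), the weight-zero part of $\tilde H$ is a diagonal matrix $\mathrm{diag}(f_1,\dots,f_n)$. For $a\ge2$, $f_a$ is the weight-zero part of $-uF_u$ plus a constant multiple of $ut^\sigma$. Setting $t=1$, we get

$$(f_a/u)'=-f_1/u^2.$$

Each $1/f_i$ is a polynomial in $u$ with value $1$ at $0$. Lemma 1.1, applied to $u^2/f_1$, gives $f_1=1$. Then $f_a$ is affine with polynomial reciprocal, so $f_a=1$. This contradicts the minimality of $\sigma$.

Hence $\sigma=0$, all $g_j$ are constant, and $F$ is radial near the sphere. On the first coordinate axis, in the Cartesian frame, $F'(r)=r/V_{22}$ and $F''(r)=1/V_{11}$. But $V_{11}$ vanishes at $r=1$ and at $r=-1$. This contradicts Lemma 1.1. ■

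### 6.3 Proof of Theorem 2.1

If $K$ is a polytope, we apply Theorem 4.1. Otherwise, let $G$ be a face of least dimension that is not a polytope. By Lemma 3.1, $V_G$ is admissible for $G$.

If all its boundary factors had rank $\dim G-1$, the relative boundary of $G$ would be a finite union of polytopes, and $G$ would be a polytope. So Proposition 5.1 provides a boundary factor $p$ of rank $0$. By Propositions 6.1 and 6.2, $\dim G\ge3$ and $\deg p\ge3$. Lemma 5.1 and Proposition 5.2 give the rest of (b). ■

## 7 The role of the barrier parameter

In this section we show that Theorem 2.1 fails without (1.2), already for $n=2$ and degree four. We use the orthotoric metrics of Apostolov, Calderbank and Gauduchon [1], studied on quadrilaterals by Legendre [7]. The construction is theirs, and we only choose double roots at the sides.

**Proposition 7.1** *There is a convex quadrilateral without parallel sides that carries a convex function tending to infinity at the boundary, satisfying (1.1), and having a polynomial inverse Hessian of degree four.*

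**Proof.** Take $a_1<a_2<0<a_3<a_4$ and $\Theta(t)=t\prod_i(t-a_i)^2$. The points $(x,y)=(\xi+\eta,\xi\eta)$, with $\eta\in(a_1,a_2)$ and $\xi\in(a_3,a_4)$, form a convex quadrilateral. Its sides lie on the lines $y=a_ix-a_i^2$. With base points $\eta_0$ and $\xi_0$ in these intervals, put

$$F=-\int_{\xi_0}^{\xi}\frac{t^2-xt+y}{\Theta(t)}\,dt-\int_{\eta_0}^{\eta}\frac{t^2-xt+y}{\Theta(t)}\,dt.$$

Both terms are nonnegative, and each diverges at the ends of its interval. Differentiation gives

$$H=(\xi-\eta)\left(\frac{d\xi^2}{\Theta(\xi)}-\frac{d\eta^2}{\Theta(\eta)}\right)\succ0,$$

$$V=\frac1{\xi-\eta}\left[\Theta(\xi)\begin{pmatrix}1&\eta\\\eta&\eta^2\end{pmatrix}-\Theta(\eta)\begin{pmatrix}1&\xi\\\xi&\xi^2\end{pmatrix}\right].$$

The entries of $V$ are symmetric polynomials of degree four in $\xi$. They are therefore polynomials of degree four in $(x,y)$. Moreover,

$$\nabla^3F[\partial_\xi,\partial_\xi,\partial_\xi]=\partial_\xi H_{\xi\xi},\qquad\nabla^3F[\partial_\xi,\partial_\xi,\partial_\eta]=\frac{H_{\xi\xi}}{\xi-\eta},$$

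and similarly with $\xi$ and $\eta$ exchanged. Since the $a_i$ are double roots, $\nabla^3F$ is bounded in an $H$-orthonormal frame. So a large multiple of $F$ satisfies (1.1). ■

## 8 Concluding Remarks

We determined all self-concordant barriers with polynomial inverse Hessian on polytopes, on bounded planar convex sets, and, in degree at most four, on all bounded convex sets. Four is the least possible degree on a bounded set. In that degree the barrier of Papa Quiroz and Oliveira is, up to affine coordinates and an additive constant, the only one with the least parameter.

We have not excluded alternative (b) of Theorem 2.1, and we know no example of it. We conjecture that it never occurs, so that the hypercube is, up to affine equivalence, the only bounded convex set with such a barrier.
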